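\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Alg}{{\cal A}(\Omega)}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\ch}{\hat{c}_2}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Complete $K$-Spectral Set Bounds from the Double Layer Potential
on Regions with Rectifiable Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix and Greenbaum proved that a region $\Omega$ containing the spectrum of a
Hilbert space operator $A$ is $K$-spectral with $K=c_2+\sqrt{c_2^2+c_1}$.  Here
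$2c_2$ is the norm of the double layer transform at $A$, and $c_1$ depends on the
shape of $\Omega$ and can be arbitrarily large.  Recent arguments that remove
$c_1$ apply only to scalar functions.  We give a bound without $c_1$ for
matrix-valued functions of every size.  If $\Omega$ is the interior of a
rectifiable Jordan curve and $2\ch$ is the completely bounded norm of the double
layer transform, then $\Om$ is a complete $K$-spectral set with
$K=2\ch+C\log^2(2\ch)$.  The constant $C$ is large, but it is independent of the
curve, the operator, and the dimension.  The coefficient $2$ of the leading term
cannot be lowered.  For regions bounded by finitely many disjoint rectifiable
Jordan curves, the last term becomes $C(1+m_0)\log^2(2m\ch)$, where $m$ counts the
components of the complement and $m_0$ counts those that are small compared with
the reciprocal of the resolvent norm.
\end{abstract}

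\paragraph{2020 Mathematical subject classifications\,:} 47A25 ; 47A30 ; 47A60

\noindent{\bf Keywords\,:} complete spectral set, double layer potential,
Carleson measure

\section{Introduction}
Consider a bounded linear operator $A$ on a complex Hilbert space $H$, of finite
or infinite dimension, and a bounded open set $\Omega\subset\C$ that contains its
spectrum.  The closure $\Om$ is called a $K$-spectral set for $A$ when
\begin{equation}
\|F(A)\|\le K\|F\|_\Omega ,\qquad \|F\|_\Omega:=\sup_{z\in\Omega}\|F(z)\| ,
\label{Kspectral}
\end{equation}
for every scalar rational function $F$ with poles off $\Om$.  It is a
{\em complete} $K$-spectral set when (\ref{Kspectral}) holds for matrix-valued
rational functions of every size.  The complete property is strictly stronger
\cite{Pisier}, and it is the one that yields similarity theorems \cite{Paulsen}.
The Cauchy integral formula always gives it with
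\begin{equation}
K=\frac1{2\pi}\int_{\partial\Omega}\|(\zeta I-A)^{-1}\|\,|d\zeta| ,
\label{KCauchy}
\end{equation}
but this value can be far too large.

Extending the work of Crouzeix and Palencia \cite{CP} on the numerical range,
Crouzeix and Greenbaum \cite{CG} obtained the value $K=c_2+\sqrt{c_2^2+c_1}$
(Theorem \ref{thm:CG} below).  Greenbaum and Wellen \cite{GW} took this as their
main theorem, applied it to general regions, and compared it with (\ref{KCauchy}).
The number $2c_2$ is the norm of the double layer transform at $A$.  The number
$c_1$ bounds the Cauchy transform of $\bar f$ for $|f|\le1$, and it has nothing to
do with $A$.  The same argument gives a complete bound if $2c_2$ is replaced by
the completely bounded norm $2\ch$.

There has been much progress since.  Jin \cite{Jin} and Lorist and Schwenninger
\cite{LS} proved that the closure of the numerical range is $2$-spectral, and the
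complete version was proved in \cite{OAI}.  For more general regions, suppose that
the double layer kernel becomes positive, with total mass $\rho I$, $\rho\ge2$,
after a scalar function is added to it.  Crouzeix and Greenbaum \cite{CG2} deduced
from \cite{LS} that $\Om$ is then $\rho$-spectral, whatever $c_1$ may be.  That
proof uses a commutation relation which fails for matrix-valued functions
\cite[Section 3(iv)]{LS}.  Complete bounds for nonconvex regions, with constants
that are not explicit, were obtained under resolvent conditions in \cite{DEY}.
The closest result to ours is due to Putinar and Tsikalas \cite[Theorem D]{PT}.
For an analytic Jordan curve, and a scalar correction proportional to its
equilibrium measure, they obtain the complete bound
$\max\{\rho,\sqrt{2+2V(\Omega)^2}\}$, where $V(\Omega)$ is the norm of a matrix of
Grunsky coefficients.  Thus a parameter describing the shape of the curve is still
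present, and its removal is among their open questions.

We prove a complete bound that contains no such parameter.  For the interior of
any rectifiable Jordan curve, Theorem \ref{thm:main} and Corollary \ref{cor:rho}
give
\begin{equation}
K=2\ch+C\log^2(2\ch)\qquad\mbox{and}\qquad K=\rho+C\log^2\rho ,
\label{intro}
\end{equation}
with an absolute constant $C$.  The first bound needs no positivity assumption.
The second allows any nonnegative integrable scalar correction.  Both leading
terms are sharp.  We also treat regions with finitely many disjoint rectifiable
boundary curves.  Each hole that is small on the scale $1/\|(zI-A)^{-1}\|$ then
adds one more error term, while the other holes enter only through the logarithm
of their number.

The proof has two parts.  First, although $c_2$ does not control the Cauchy
transform on all of $\Omega$, it does control it outside a boundary layer whose
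width is proportional to $1/\|(zI-A)^{-1}\|$.  Second, a thin layer of this kind
can be removed from a complete $K$-spectral set at the cost of multiplying $K$ by
a factor that depends only on the number of small holes.

Section \ref{previous} fixes notation and recalls the earlier bounds.  Section
\ref{extension} states and proves the new ones.  Section \ref{relation} compares
the various $K$ values on two examples, section \ref{applications} gives
applications to Jordan domains, and section \ref{conclusion} lists what remains
open.

\section{Earlier Results}\label{previous}

\subsection{Notation}\label{notation}
Throughout, $\Omega$ is a bounded open set, equal to the interior of its closure,
whose boundary consists of finitely many pairwise disjoint rectifiable Jordan
curves.  It need not be connected.  We assume that $\Sp(A)\subset\Omega$.  The
boundary is parametrized by arc length as $\zeta(s)$, with $\Omega$ on the left.
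We write ${\cal D}(z,t)$ for the open disk about $z$ of radius $t$ and $da$ for
area measure.  The letter $C$ denotes absolute constants, which may change from
line to line.

Let $\Alg$ be the algebra of functions continuous on $\Om$ and holomorphic in
$\Omega$.  Rational functions with poles off $\Om$ are dense in $\Alg$ by
Mergelyan's theorem \cite{Gamelin}, so in (\ref{Kspectral}) we may allow all $F$
with entries in $\Alg$.  Let $K_1$ and $K_{cb}$ be the best constants in
(\ref{Kspectral}) for scalar and for matrix-valued functions.  Both are finite by
(\ref{KCauchy}).

For $u$ continuous on $\partial\Omega$ and $z\in\Omega$, put
\[
{\cal C}u(z):=\frac1{2\pi i}\int_{\partial\Omega}\frac{u(\zeta)}{\zeta-z}\,d\zeta .
\]
The double layer kernel, and the transform of a square matrix $F$ over $\Alg$, are
\[
\mu(\zeta(s),A):=\frac1\pi\re\Big(\frac{\zeta'(s)}{i}(\zeta(s)I-A)^{-1}\Big),\qquad
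S(F,A):=\int_{\partial\Omega}F(\zeta)\otimes\mu(\zeta,A)\,ds ,
\]
where $\re B=(B+B^*)/2$.  With $G:={\cal C}(F^*)$, the Cauchy formula gives
\begin{equation}
S(F,A)=F(A)+G(A)^* . \label{SFG}
\end{equation}
Define
\[
c_1:=\sup_f\|{\cal C}\bar f\|_\Omega ,\qquad c_2:=\frac12\sup_f\|S(f,A)\| ,\qquad
\ch:=\frac12\sup_F\|S(F,A)\| ,
\]
where $f$ runs over the unit ball of $\Alg$ and $F$ over square matrices of every
size with entries in $\Alg$ and $\|F\|_\Omega\le1$.  Since $S(1,A)=2I$, we have
$1\le c_2\le\ch$.

If $\nu(s)$ is an integrable self-adjoint operator kernel, the Cauchy--Schwarz
inequality gives
\begin{equation}
\Big\|\int_{\partial\Omega}F\otimes\nu\,ds\Big\|\le
\|F\|_\Omega\,\Big\|\int_{\partial\Omega}|\nu|\,ds\Big\| ,\qquad |\nu|:=(\nu^2)^{1/2} .
\label{absbound}
\end{equation}
In particular, $2\ch$ is at most the computable quantity
$\|\int_{\partial\Omega}|\mu(\zeta,A)|\,ds\|$.

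\subsection{Bounds from \cite{CG} and \cite{CG2}}
The theorem that we improve is \cite[Theorem 2]{CG}, in the form used in
\cite[Theorem 1]{GW}.

\begin{theorem}\label{thm:CG}
The set $\Om$ is $K$-spectral for $A$ with $K=c_2+\sqrt{c_2^2+c_1}$.
\end{theorem}

To apply it, \cite{GW} chooses a function $\gamma$ for which
$\mu(\zeta(s),A)+\gamma(s)I$ is positive semidefinite (PSD).  For bounded
$\gamma\ge0$, the later result \cite[Theorem 1]{CG2} states that
$K_1\le\rho:=2+\int_{\partial\Omega}\gamma\,ds$.

We will use only the inequality behind Theorem \ref{thm:CG}, as formulated by
Ransford and Schwenninger \cite{RS}.  Let $T=F(A)$.  By (\ref{SFG}),
$TT^*T=TS(F,A)^*T-(FGF)(A)$.  Since $\|TT^*T\|=\|T\|^3$,
\begin{equation}
\|F(A)\|^3\le\|S(F,A)\|\,\|F(A)\|^2+\|(FGF)(A)\| . \label{basic}
\end{equation}
For $\|F\|_\Omega\le1$, bounding the last term by $c_1K_{cb}$ gives the complete
form of Theorem \ref{thm:CG},
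\begin{equation}
K_{cb}\le\ch+\sqrt{\ch^2+c_1} . \label{CGcomplete}
\end{equation}

For scalar $f$ and $g={\cal C}\bar f$ one can instead use commutativity, in the
spirit of \cite{LS}.  We have $(fgf)(A)=f^2(A)g(A)$ and
$\|g(A)\|\le(2c_2+K_1)\|f\|_\Omega$.  So (\ref{basic}) gives
$K_1^2\le(2c_2+1)K_1+2c_2$, and hence
\begin{equation}
K_1\le2c_2+2\le4c_2 ,\qquad \|({\cal C}\bar f)(A)\|\le6c_2\|f\|_\Omega
\quad\mbox{for } f\in\Alg . \label{scalar}
\end{equation}
Thus $c_1$ is easily dispensed with in the scalar case.  The difficulty in the
complete case is that the factors of $FGF$ cannot be reordered.

\section{A Complete Bound without $c_1$}\label{extension}
Two lengths are attached to each point $z$:
\[
d(z):=\dist(z,\C\setminus\Omega),\qquad \delta(z):=1/\|(zI-A)^{-1}\| ,
\]
with $\delta=0$ on $\Sp(A)$.  The Neumann series shows that
$|\delta(z)-\delta(w)|\le|z-w|$.

Let $m$ be the number of components of $\C\setminus\Omega$.  Call a component $X$
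{\em small} if $\diam X\le\delta(x)/8$ for some $x\in X$, and {\em large}
otherwise.  Let $m_0$ be the number of small components.  The unbounded component
is large, so $m_0\le m-1$.  For a Jordan domain, $m=1$ and $m_0=0$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $A$ and $\Omega$ as in
section \ref{notation}, $\Om$ is a complete $K$-spectral set for $A$ with
\[
K=\ch+\sqrt{\ch^2+C(1+m_0)\,c_2\log^2(2m\ch)}
\ \le\ 2\ch+C(1+m_0)\log^2(2m\ch) .
\]
\end{theorem}

The same proof gives a complete counterpart of \cite[Theorem 1]{CG2}.

\begin{corollary}\label{cor:rho}
Let $A$ and $\Omega$ be as in section \ref{notation}.  Suppose that $\gamma\ge0$
is integrable and that $\mu(\zeta(s),A)+\gamma(s)I$ is PSD for almost every $s$.
Put $\rho=2+\int_{\partial\Omega}\gamma\,ds$.  Then $\Om$ is a complete
$K$-spectral set for $A$ with
\[
K=\rho+C(1+m_0)\log^2(m\rho) .
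\]
\end{corollary}

\subsection{The Cauchy Transform Away from the Boundary}
We first show that a bound on $({\cal C}\bar f)(A)$ for {\em all} $f$ forces a
pointwise bound on each ${\cal C}\bar f$.  The device of multiplying an analytic
function by a smooth one and then restoring analyticity is Vitushkin's
localization \cite{Gamelin}.

\begin{lemma}\label{lem:pointwise}
Let $F$ be a square matrix over $\Alg$ with $\|F\|_\Omega\le1$, and let
$G={\cal C}(F^*)$.  Then
\[
\|G(w)\|\le C\,c_2\Big(1+\frac{\delta(w)}{d(w)}\Big),\qquad w\in\Omega .
\]
\end{lemma}

\begin{proof}
For unit vectors $\xi,\eta$ we have $\langle G\xi,\eta\rangle={\cal C}\bar f$ with
$f=\langle F\eta,\xi\rangle$.  So it suffices to bound $g={\cal C}\bar f$ for
scalar $f$ with $\|f\|_\Omega\le1$.  If $w\in\Sp(A)$, then
$|g(w)|\le\|g(A)\|\le6c_2$ by spectral mapping and (\ref{scalar}).  Otherwise, put
$d=d(w)$ and
\[
g_w(z):=\frac{g(z)-g(w)}{z-w}=\frac1{2\pi i}\int_{\partial\Omega}
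\frac{\overline{f(\zeta)}}{\zeta-w}\,\frac{d\zeta}{\zeta-z} .
\]
Taking norms in $g(w)(A-wI)^{-1}=g(A)(A-wI)^{-1}-g_w(A)$ gives
\[
|g(w)|\le6c_2+\delta(w)\|g_w(A)\| .
\]
It remains to show that $\|g_w(A)\|\le Cc_2/d$.

Let $\psi(\zeta)=(\zeta-w)/\max(d,|\zeta-w|)^2$.  This is a Lipschitz function with
$|\psi|\le1/d$, and $g_w={\cal C}(\overline{f\psi})$.  Let $\beta=f\,\dbar\psi$ on
$\Omega$ and $\beta=0$ elsewhere.  Then $\beta$ vanishes on ${\cal D}(w,d)$, and
$|\beta(\zeta)|\le|\zeta-w|^{-2}$.  Set
\[
v(z):=\frac1\pi\int_\C\frac{\beta(\zeta)}{z-\zeta}\,da(\zeta) .
\]
The function $v$ is continuous and $\dbar v=\beta$.  Moreover, $\partial v$ is the
Beurling transform of $\beta$, and this transform is bounded on $L^p(\C)$ for
$1<p<\infty$ \cite[Chapter 4]{AIM}.  Hence both $b=\beta$ and $b=\partial v$
satisfy $\|b\|_{L^3}\le Cd^{-4/3}$ and $\|b\|_{L^{3/2}}\le Cd^{-2/3}$.  Applying
H\"older's inequality inside and outside ${\cal D}(z,d)$, we get for every $z$
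\begin{equation}
\int_\C\frac{|b(\zeta)|}{|\zeta-z|}\,da(\zeta)\le
C\big(d^{1/3}\|b\|_{L^3}+d^{-1/3}\|b\|_{L^{3/2}}\big)\le\frac Cd . \label{holder}
\end{equation}
In particular, $|v|\le C/d$.  Since $\dbar(f\psi-v)=0$ in $\Omega$, the function
$h=f\psi-v$ lies in $\Alg$, and $\|h\|_\Omega\le C/d$.

The Cauchy--Pompeiu formula extends to $W^{1,3}_{loc}(\C)$ by smooth
approximation.  Applied to $\bar v$, it reads
\[
{\cal C}\bar v(z)=\overline{v(z)}+\frac1\pi\int_\Omega
\frac{\overline{\partial v(\zeta)}}{\zeta-z}\,da(\zeta),\qquad z\in\Omega .
\]
The right-hand side is continuous on $\C$ because $\partial v\in L^3$, and it is
bounded by $C/d$ by (\ref{holder}).  Thus ${\cal C}\bar v\in\Alg$.  Finally,
$g_w={\cal C}\bar h+{\cal C}\bar v$, so (\ref{scalar}) gives
\[
\|g_w(A)\|\le6c_2\|h\|_\Omega+4c_2\|{\cal C}\bar v\|_\Omega\le Cc_2/d . \qedhere
\]
\end{proof}

\subsection{Functions That Peak Near the Boundary}\label{peaks}
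Fix $0<\epsilon\le10^{-4}$, and put $r(z):=\epsilon\,\delta(z)$ and
$d\sigma:=r^{-2}da$.  In this subsection $X$ is a large component of
$\C\setminus\Omega$, and
\[
L_X:=\{w\in\C:\ r(w)\le\dist(w,X)\le2r(w)\} .
\]
This set is closed, and it meets neither $X$ nor $\Sp(A)$.  It is also bounded,
since $w\in L_X$ and a nearest point $x\in\partial X\subset\partial\Omega$ satisfy
$|w-x|\le2\epsilon(\delta(x)+|w-x|)$.

By our assumptions on $\Omega$, the interior of $X$ is connected, dense in $X$, and
disjoint from $\Om$.  The complement of $X$ in the Riemann sphere (with $\infty$
added to $X$ if $X$ is unbounded) is a finite union of Jordan domains with disjoint
closures.

\begin{lemma}\label{lem:peak}
Let $w\in L_X$ and $6r(w)\le t\le\delta(w)/20$.  There is a function $q$,
holomorphic and without zeros on a neighborhood of $\C\setminus\inte X$, such that
\[
|q(z)|\le1,\qquad |z-w|\,|q(z)|\le t,\qquad \log\frac1{|q(w)|}<5\sqrt{r(w)/t} .
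\]
\end{lemma}

\begin{proof}
A point $x\in X$ nearest to $w$ has $\delta(x)\ge(1-2\epsilon)\delta(w)$.  Since
$X$ is large, $\diam X>\delta(x)/8>2t$.  Hence $\inte X$ contains a point of
${\cal D}(w,3r(w))$ and a point outside the closure of ${\cal D}(w,t)$.  Join them
by a simple polygonal arc in $\inte X$, and stop the arc when it first meets
$|z-w|=t$.  The resulting arc $Y$ has $\diam Y\ge t/2$.

Let $q$ map the complement of $Y$ in the sphere conformally onto the unit disk,
with $q(\infty)=0$.  The first inequality is then clear, and the second follows
from the maximum principle for $(z-w)q(z)$.  The number
$\kappa=\lim_{z\to\infty}|zq(z)|$ is the logarithmic capacity of the continuum $Y$,
so $\kappa\ge(\diam Y)/4\ge t/8$ \cite[Chapter 5]{Ransford}.  Let $y$ be the
initial point of $Y$.  The function $\lambda\mapsto\kappa/(q^{-1}(\lambda)-y)$ is
univalent in the disk and vanishes at $0$, where its derivative has modulus $1$.
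By Koebe's growth theorem its modulus is at most $|\lambda|/(1-|\lambda|)^2$.  For
$\lambda=q(w)$ this gives
\[
\log^2|\lambda|\le\frac{(1-|\lambda|)^2}{|\lambda|}\le\frac{|w-y|}\kappa
<\frac{24\,r(w)}t . \qedhere
\]
\end{proof}

The next lemma says that $\sigma$, restricted to $L_X$, satisfies a conformally
invariant Carleson condition with an absolute constant, however irregular the
boundary of $X$ may be.

\begin{lemma}\label{lem:carleson}
Let $U$ be a component of the complement of $X$ in the sphere, and let $\varphi$
map $U$ conformally onto the unit disk.  Then, with $P_*=8\pi\cdot400^2$,
\[
P(z):=\int_{L_X\cap U}\log\left|\frac{1-\overline{\varphi(w)}\varphi(z)}
{\varphi(z)-\varphi(w)}\right|d\sigma(w)\le P_* ,\qquad z\in U .
\]
\end{lemma}

\begin{proof}
The set $E=L_X\cap U$ is compact, and $P$ is the Green potential of a bounded
density on $E$.  So $P$ is continuous on $\overline U$, zero on $\partial U$, and
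harmonic in $U\setminus E$, and $\Delta P=-2\pi r^{-2}1_E$ in the sense of
distributions.  We may assume that its maximum $P_0$ is positive.  It is then
attained at some $z_0\in E$.

Put $r_0=r(z_0)$ and $t=400r_0\le\delta(z_0)/20$.  Take $q$ from Lemma
\ref{lem:peak} for $z_0$ and $t$.  On ${\cal D}(z_0,2t)$ we have $r\ge0.9\,r_0$,
and so $\Delta P\ge-4\pi/r_0^2$ on $U\cap{\cal D}(z_0,2t)$.  The function
\[
P(z)+\frac{\pi}{r_0^2}\big(|z-z_0|^2-4t^2\big)-\frac{P_0}{\log2}\log\frac1{|q(z)|}
\]
is therefore subharmonic on this set.  It is at most $0$ on the boundary, because
$P=0$ on $\partial U$ and $|q|\le1/2$ on $|z-z_0|=2t$.  Evaluating at $z_0$, where
$\log(1/|q|)<1/4$, gives $P_0\le4\pi\cdot400^2+P_0/2$.
\end{proof}

We now apply the construction of Jones \cite{Jones} for Carleson measures.

\begin{lemma}\label{lem:jones}
There are functions $p_w\in\Alg$, depending continuously in norm on $w\in L_X$,
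such that $p_w(w)=1$ whenever $w\in\Omega$, and
\[
\|p_w\|_\Omega\le C,\qquad \int_{L_X}|p_w(z)|^2\,d\sigma(w)\le C
\quad\mbox{for all } z\in\Om .
\]
\end{lemma}

\begin{proof}
Let $U$, $\varphi$, and $E$ be as above.  The map $\varphi$ extends continuously to
$\overline U$ by Carath\'eodory's theorem.  Let $\tau$ be the image of
$\sigma|_E/P_*$ under $\varphi$.  It has compact support in the open disk and gives
no mass to circles.  For $w\in E$, write $\alpha=\varphi(w)$ and define
\[
h_\alpha(\lambda):=\int_{|b|\ge|\alpha|}(1-|b|^2)
\frac{1+\bar b\lambda}{1-\bar b\lambda}\,d\tau(b),\qquad
p_w(z):=\frac{1-|\alpha|^2}{1-\bar\alpha\varphi(z)}
\exp\frac{h_\alpha(\alpha)-h_\alpha(\varphi(z))}2
\]
for $z\in\overline U$.  Set $p_w=0$ on the closures of the other components.  Then
$p_w(w)=1$, and the restriction of $p_w$ to $\Om$ lies in $\Alg$ and depends
continuously on $w$.

If $|b|\ge|\alpha|$, then $1-|\alpha|^2|b|^2\le2(1-|\alpha|^2)$.  Using
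$1-x^2\le2\log(1/x)$ and Lemma \ref{lem:carleson}, we find
\[
\re h_\alpha(\alpha)\le2\int\frac{(1-|\alpha|^2)(1-|b|^2)}{|1-\bar b\alpha|^2}\,d\tau(b)
=2\int\Big(1-\Big|\frac{\alpha-b}{1-\bar b\alpha}\Big|^2\Big)d\tau(b)\le4 .
\]
Fix $z\in\overline U$, and put
\[
\eta(b):=\frac{(1-|b|^2)^2}{|1-\bar b\varphi(z)|^2}\le4,\qquad
J(x):=\int_{|b|\ge x}\eta\,d\tau .
\]
Then $\re h_\alpha(\varphi(z))\ge J(|\alpha|)$, so
$|p_w(z)|^2\le e^4\eta(\alpha)e^{-J(|\alpha|)}$.  This proves the first bound.
Since $J$ is continuous and nonincreasing,
\[
\int_E|p_w(z)|^2d\sigma(w)\le e^4P_*\int\eta(\alpha)e^{-J(|\alpha|)}d\tau(\alpha)
=e^4P_*\big(1-e^{-J(0)}\big)\le e^4P_* .
\]
Each $z\in\Om$ lies in only one $\overline U$, so the second bound follows.
\end{proof}

\subsection{Removing a Boundary Layer}
For $\epsilon>0$, the set
\[
\Omega_\epsilon:=\{z\in\C:\ d(z)\ge\epsilon\,\delta(z)\}
\]
is a compact subset of $\Omega$ and contains a neighborhood of $\Sp(A)$.  We show
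that it inherits the complete spectral property from $\Om$.  As in proofs of the
corona theorem \cite{Garnett}, we cut a function off and then correct it by solving
a $\dbar$ equation.  Here the correction must be bounded both as a function and as
an operator.

\begin{theorem}\label{thm:layer}
Let $A$ and $\Omega$ be as in section \ref{notation}, and suppose that $\Om$ is a
complete $K$-spectral set for $A$, with $K\ge2$.  Put $N=\lceil2\log(mK)\rceil$ and
$\epsilon=10^{-4}N^{-2}$.  Then every square matrix function $\Phi$ holomorphic
near $\Omega_\epsilon$ satisfies
\[
\|\Phi(A)\|\le C(1+m_0)K\,\|\Phi\|_{\Omega_\epsilon} .
\]
\end{theorem}

\begin{proof}
Assume that $\|\Phi\|_{\Omega_\epsilon}\le1$, and use the notation of section
\ref{peaks} with this $\epsilon$.

\medskip\noindent{\em Step 1: The cutoff.}
Let $\theta(x)=\max(0,\min(x,1))$, and let $d_0$ be the distance to the union of
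the large components.  Put $\chi_0=\theta(d_0/r-1)$, with $\chi_0=1$ on $\Sp(A)$.
Almost everywhere, $|\nabla\chi_0|\le2/r$ on
\[
L:=\{w:\ r(w)\le d_0(w)\le2r(w)\}
\]
and $\nabla\chi_0=0$ off $L$.  For the small components $X_1,\dots,X_{m_0}$, choose
$x_j\in X_j$ with $\diam X_j\le\delta_j/8$, where $\delta_j=\delta(x_j)$.  Put
$\chi_j(z)=\theta(4|z-x_j|/\delta_j-1)$.  If $\chi_j(z)>0$, then
$\dist(z,X_j)\ge|z-x_j|/2$ and $\delta(z)\le5|z-x_j|$, so $\dist(z,X_j)\ge r(z)$.

It follows that the Lipschitz function $\chi=\chi_0\chi_1\cdots\chi_{m_0}$ is
supported in $\Omega_\epsilon$.  It equals $1$ near $\Sp(A)$.  Extend $\chi\Phi$ by
zero.  The product rule gives
\[
\dbar(\chi\Phi)=\sum_{j=0}^{m_0}B_j ,\qquad \|B_j\|\le|\nabla\chi_j| ,\qquad
B_j=0\mbox{ off }\Omega_\epsilon .
\]
We will find functions $u_j$, continuous on $\Om$, such that
\begin{equation}
\dbar u_j=B_j\mbox{ in }\Omega,\qquad \|u_j\|_\Omega\le C,\qquad\|u_j(A)\|\le C .
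\label{goal}
\end{equation}
Here $u_j(A)$ is defined because $B_j$ vanishes near $\Sp(A)$.  Given (\ref{goal}),
the function $\Psi=\chi\Phi-\sum_ju_j$ has entries in $\Alg$, and
$\|\Psi\|_\Omega\le C(1+m_0)$.  Since $\Phi(A)=\Psi(A)+\sum_ju_j(A)$, the theorem
follows.

\medskip\noindent{\em Step 2: Small components.}
For $j\ge1$, take $u_j(z)=\frac1\pi\int B_j(w)(z-w)^{-1}da(w)$.  We have
$\|B_j\|\le4/\delta_j$, and $B_j$ is supported in $|w-x_j|\le\delta_j/2$, where
$\|(A-wI)^{-1}\|\le2/\delta_j$.  Hence $\|u_j\|_\Omega\le4$ and $\|u_j(A)\|\le2$.

\medskip\noindent{\em Step 3: A kernel for the large components.}
Let $X$ be large and $w_0\in L_X$.  Apply Lemma \ref{lem:peak} at $w_0$ twice, to
obtain $q$ for $t=\delta(w_0)/20$ and $\tilde q$ for $t=6r(w_0)$.  Note that
$5\sqrt{20\epsilon}<1/N$ and $5/\sqrt6<3$.  So for all $w\in L_X$ near $w_0$ and
all $z\in\Om$,
\[
|q(w)|\ge e^{-1/N},\quad|\tilde q(w)|\ge e^{-3},\quad
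|z-w|\,|q(z)|\le\frac{\delta(w)}{10},\quad|z-w|\,|\tilde q(z)|\le7r(w) .
\]
By compactness, $L_X$ splits into finitely many Borel sets on each of which one
pair $q,\tilde q$ has these properties.  On such a set define
$Q_w:=(q/q(w))^N(\tilde q/\tilde q(w))^2$.  Then $Q_w\in\Alg$, $Q_w(w)=1$, and
\begin{equation}
|Q_w(z)|\le e^7\min\Big(1,\frac{7r(w)}{|z-w|}\Big)^2
\min\Big(1,\frac{\delta(w)}{10|z-w|}\Big)^N ,\qquad z\in\Om . \label{Qbound}
\end{equation}
In particular, $|(z-w)^NQ_w(z)|\le e^7(\delta(w)/10)^N$.  Applying
(\ref{Kspectral}) to this function and multiplying by $(A-wI)^{-N}$, we get
\begin{equation}
\|Q_w(A)\|\le e^7K\,10^{-N} . \label{QA}
\end{equation}

Assign each $w\in L$ to a nearest large component $X$, breaking ties in a fixed
order.  Then $w\in L_X$, so $p_w$ and $Q_w$ are defined.  Set
\[
u_0(z):=\frac1\pi\int_L\frac{p_w(z)^2Q_w(z)}{z-w}\,B_0(w)\,da(w),\qquad z\in\Om .
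\]
For $w\in L\cap\Omega_\epsilon$, the functions $(p_w(z)^2Q_w(z)-1)/(z-w)$ form a
bounded, Borel measurable family in $\Alg$.  So $u_0$ differs from
$\frac1\pi\int B_0(w)(z-w)^{-1}da(w)$ by a matrix over $\Alg$.  Thus $u_0$ is
continuous on $\Om$, and $\dbar u_0=B_0$ in $\Omega$.

\medskip\noindent{\em Step 4: The bound on $u_0(z)$.}
If $|z-w|\le\delta(w)/2$, then $r(w)/2\le r(z)\le3r(w)/2$.  By (\ref{Qbound}) and
$\|p_w\|_\Omega\le C$, such points $w$ contribute at most
\[
C\int_\C\min\Big(1,\frac{r(z)}{|z-w|}\Big)^2\frac{da(w)}{r(z)\,|z-w|}=4\pi C .
\]
For the other points, $|z-w|\ge r(w)$ and $|Q_w(z)|\le e^7\,5^{-N}$.  By Lemma
\ref{lem:jones}, they contribute at most
\[
C\,5^{-N}\int_L|p_w(z)|^2\,d\sigma(w)\le Cm\,5^{-N}\le C .
\]

\medskip\noindent{\em Step 5: The bound on $u_0(A)$.}
For a large component $X$, take a fine Borel partition of $L_X$ into sets $E_i$,
with points $w_i\in E_i$.  By Lemma \ref{lem:jones}, the column and the row with
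entries $\sigma(E_i)^{1/2}p_{w_i}$ have norm at most $C$ on $\Om$.  Pad them with
zeros and apply the complete inequality (\ref{Kspectral}).  Refining the partition
and summing over $X$, we obtain
\begin{equation}
\int_Lp_w(A)^*p_w(A)\,d\sigma(w)\le CmK^2I,\qquad
\int_Lp_w(A)p_w(A)^*\,d\sigma(w)\le CmK^2I . \label{square}
\end{equation}
Now
\[
u_0(A)=\frac1\pi\int_L\big(I\otimes p_w(A)\big)
\big[B_0(w)\otimes Q_w(A)(A-wI)^{-1}\big]\big(I\otimes p_w(A)\big)\,da(w) .
\]
By (\ref{QA}), the middle factor has norm at most $CK\,10^{-N}r(w)^{-2}$.  The
Cauchy--Schwarz inequality and (\ref{square}) give
$\|u_0(A)\|\le CmK^3\,10^{-N}$.  Since $10^N\ge(mK)^4$, this proves (\ref{goal}).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rho}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $K=K_{cb}$ and $M=2\ch\ge2$.  We may assume that $K>M$.  Take $\epsilon$ from
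Theorem \ref{thm:layer}, so that $1/\epsilon\le C\log^2(mK)$.  If
$\|F\|_\Omega\le1$, then Lemma \ref{lem:pointwise} gives
$\|FGF\|_{\Omega_\epsilon}\le Cc_2/\epsilon$.  By Theorem \ref{thm:layer},
\[
\|(FGF)(A)\|\le C(1+m_0)K\,c_2\log^2(mK) .
\]
Insert this in (\ref{basic}), take the supremum over $F$, and divide by $K$:
\begin{equation}
K^2\le MK+C(1+m_0)\,c_2\log^2(mK) . \label{quadratic}
\end{equation}
Since $c_2\le K$ and $1+m_0\le m$, it follows that
$K\le M+Cm\log^2(mK)\le M+Cm^{3/2}K^{1/2}$.  Hence $K\le2M+Cm^3$, and so
$\log(mK)\le C\log(mM)$.  Substituting this in (\ref{quadratic}) and solving the
quadratic inequality gives the first expression in the theorem.  The second follows
from $\sqrt{\ch^2+x}\le\ch+x/(2\ch)$ and $c_2\le\ch$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
Let $\|F\|_\Omega\le1$.  Replace $S(F,A)$ by $\int F\otimes(\mu+\gamma I)\,ds$,
which has norm at most $\rho$ by (\ref{absbound}).  Replace $G$ by
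$G+\int F^*\gamma\,ds$.  Then (\ref{SFG}) and (\ref{basic}) remain true.  The added
constant matrix has norm at most $\rho$, and $2c_2\le\rho+\int\gamma\,ds\le2\rho$.
So by Lemma \ref{lem:pointwise}, the new $G$ is bounded by $C\rho/\epsilon$ on
$\Omega_\epsilon$.  The preceding proof now applies with $\rho$ in place of both
$M$ and $c_2$.
\end{proof}

\section{Relation between the New and the Earlier $K$ Values}\label{relation}

\subsection{The Leading Term Is Sharp}
Let $\Omega$ be the unit disk, let $t\ge2$, and let
\[
A_t=\left[\begin{array}{cc}0&t\\0&0\end{array}\right].
\]
For $|\zeta|=1$, the matrix $Z=(\bar\zeta A_t+\zeta A_t^*)/t$ satisfies $Z^2=I$,
and its mean over the circle is zero.  We have $\mu=(2I+tZ)/(2\pi)$ and
$|\mu|=(tI+2Z)/(2\pi)$.  So (\ref{absbound}) gives $2\ch\le t$, and the function
$f(z)=z$, for which $S(f,A_t)=A_t$, shows that $2\ch=t$.  In Corollary
\ref{cor:rho} we may take $\gamma=(t-2)/(2\pi)$, which gives $\rho=t$.  On the
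other hand, $K_{cb}\ge\|A_t\|=t$.

Thus neither leading term in (\ref{intro}) can be reduced.  If ${\cal K}(c)$ is the
supremum of $K_{cb}$ over all rectifiable Jordan domains and all operators with
spectrum inside and $\ch\le c$, then
\[
2c\le{\cal K}(c)\le2c+C\log^2(2c),\qquad c\ge1 .
\]

\subsection{When $c_1$ and the Cauchy Integral Are Both Large}
Neither (\ref{CGcomplete}) nor (\ref{KCauchy}) is bounded in terms of $\ch$ and
$m$.  To see this, fix $t\ge2$, and for $k\ge2$ put $z_j=2+j/k$ and
\[
\Omega={\cal D}(0,1)\cup\bigcup_{j=1}^k{\cal D}\Big(z_j,\frac1{3k}\Big),\qquad
A=A_t\oplus[\,1-1/k\,] .
\]
Here $m=1$.  The unit circle contributes at most $t$ to $\|\int|\mu|\,ds\|$.  The
other circles have total length $2\pi/3$, and the resolvent norm on them is at most
$t/2$.  Hence $2\ch\le4t/3$, and Theorem \ref{thm:main} gives a bound independent
of $k$.

The value (\ref{KCauchy}) tends to infinity with $k$, because an eigenvalue
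approaches the unit circle.  So does $c_1$.  Indeed, let $f(z)=3k(z-z_j)$ on the
$j$th small disk for $j\ge2$, and let $f=0$ on the rest of $\Omega$.  Then
$\|f\|_\Omega=1$, and the residue theorem gives
\[
c_1\ge{\cal C}\bar f(z_1)=\sum_{j=2}^k\frac1{3k(z_j-z_1)}\ge\frac13\log k .
\]
In this example one could simply discard the small disks.  Theorem \ref{thm:main}
makes it unnecessary to find a well-shaped subregion.

The constant $C$ produced by our proof is very large.  When $c_1$ is of modest
size, as in the numerical experiments of \cite{GW}, the bound (\ref{CGcomplete})
remains the smaller one.  The gain in Theorem \ref{thm:main} is its uniformity over
regions.

\section{Applications}\label{applications}

\subsection{The Operators of Putinar and Tsikalas}
Let $\Omega$ be bounded by a regular analytic Jordan curve, and let $\psi$ map the
exterior of the unit disk conformally onto the exterior of $\Omega$, fixing
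$\infty$.  The hypothesis of \cite[Theorem D]{PT} is that $\Sp(A)\subset\Omega$ and
\[
\re\big[e^{i\vartheta}\psi'(e^{i\vartheta})(\psi(e^{i\vartheta})I-A)^{-1}\big]
\ge(1-\rho/2)I\qquad\mbox{for all real }\vartheta .
\]
The left-hand side equals $\pi\mu\,ds/d\vartheta$.  For $\rho\ge2$ this is
therefore the hypothesis of Corollary \ref{cor:rho}, with
$\gamma\,ds=(\rho-2)\,d\vartheta/(2\pi)$.  We conclude that
$K_{cb}\le\rho+C\log^2\rho$ on every such domain, with no condition on $V(\Omega)$.

\subsection{Similarity to a Contraction}
Paulsen's theorem \cite[Chapter 9]{Paulsen} states that if the closed unit disk is
a complete $K$-spectral set for $T$, then $\|RTR^{-1}\|\le1$ for some invertible
$R$ with $\|R\|\,\|R^{-1}\|\le K$.  Applying Theorem \ref{thm:main} to matrix
polynomials in a Riemann map, and then using (\ref{absbound}), gives the following.

\begin{corollary}
Let $\Omega\supset\Sp(A)$ be the interior of a rectifiable Jordan curve, and let
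$\varphi$ map $\Omega$ conformally onto the unit disk.  Put
$M=\|\int_{\partial\Omega}|\mu(\zeta,A)|\,ds\|$.  Then there is an invertible
operator $R$ such that
\[
\|R\varphi(A)R^{-1}\|\le1,\qquad\|R\|\,\|R^{-1}\|\le M+C\log^2M .
\]
\end{corollary}

\section{Summary and Concluding Remarks}\label{conclusion}
On a rectifiable Jordan domain, the completely bounded norm of the double layer
transform controls the complete spectral constant by itself, in every dimension and
with the sharp leading coefficient.  The Cauchy transform may be large near the
boundary, but only in a layer that can be removed without changing the order of the
spectral constant.

Two questions remain.  The squared logarithm comes from the choice of $\epsilon$ in
Theorem \ref{thm:layer}, and we do not know whether it is needed.  In particular,
we have not obtained the exact complete bound $\rho$ sought in \cite{PT}.  We also
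do not know whether the dependence on $m$ and $m_0$ can be removed.  A small hole
need not support the functions of Lemma \ref{lem:peak}, which is why our proof pays
for each one separately.

\end{document}
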